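\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ad}{\mathrm{Ad}}

\title{\bf Undecidability of local controllability of discrete-time systems\\ at order four and in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the second order conditions of Barbero-Li\~n\'an and Jakubczyk for local controllability can be extended. We consider invertible polynomial discrete-time systems with rational coefficients and scalar control, at an equilibrium of corank one, with the number of steps left free. If the first nonvanishing variation has order two or three, an explicit finite test decides strong local controllability. At order four the problem is undecidable, in a fixed dimension. At a fixed higher order it is undecidable already in $\R^3$.
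\end{abstract}

\section{Introduction}

For an invertible discrete-time system
\[
\Sigma:\ \ \ x(t)=f(x(t-1),u(t))
\]
the variations of a trajectory are described by vector fields and their Lie brackets \cite{JS}. Barbero-Li\~n\'an and Jakubczyk \cite{BJ} used this calculus to obtain two second order tests. In corank one, an indefinite Hessian gives strong local controllability and a definite Hessian excludes it. They proposed their analysis as a first step towards higher order conditions, and towards identifying the ``bad brackets'' of discrete-time systems.

We determine how far this program can be carried out effectively in a basic case: scalar control, an equilibrium, and corank one. For polynomial systems and a prescribed number of steps, local controllability is decidable by Tarski's theorem \cite{Tarski}. A classification of good and bad brackets has to do more, since it must cover all numbers of steps at once. We show that this is possible up to order three and impossible at order four. It is also impossible, at a fixed higher order, for three-dimensional systems. In all our counterexamples the leading variation is either indefinite for some number of steps or positive definite for every number of steps. Terms of higher order therefore play no role, and yet no algorithm tells the two cases apart.

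In continuous time, NP-hardness of controllability problems goes back to Sontag and Kawski \cite{Sontag,Kawski}, and Agrachev \cite{Agrachev} asked whether finitely many derivatives determine local controllability. Beauchard and Marbach established a quadratic alternative for scalar control \cite{BM1}, and have results on quartic and higher brackets \cite{BM2,BM3}. In discrete time, undecidability is known for global reachability questions with switching dynamics or nonconvex control sets \cite{BT,F}. Two other results are close in spirit. Korda \cite{Korda} proved that Lyapunov stability of polynomial vector fields is undecidable. De las Cuevas, Klingler and Netzer \cite{DKN} proved that nonnegativity of all members of a sequence of cyclically invariant polynomials is undecidable; their polynomials are traces of matrix products, of growing degree. Our systems have no switching and no control constraints, and the forms which decide their controllability have fixed degree. We know of no earlier undecidability result for local controllability of such systems.

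The results are stated in Section~\ref{s-results} and illustrated in Section~\ref{s-example}. The positive result is proved in Section~\ref{s-low}. Sections~\ref{s-four} and~\ref{s-three} contain the two constructions, which use the same lemma on propagation of errors. We do not settle the case of general planar systems.

\section{Preliminaries}\label{s-prelim}

We write $f_u(x)=f(x,u)$ and assume that:
\begin{itemize}
\item[(A1)] $f:\R^n\times\R\to\R^n$ is smooth and $f(0,0)=0$;
\item[(A2)] each $f_u$ is a diffeomorphism onto an open set.
\end{itemize}
Put $F_N(u_1,\dots,u_N)=f_{u_N}\cdots f_{u_1}(0)$. The system is \emph{$N$-step locally controllable} if $0\in\mathrm{int}\,F_N(\R^N)$. It is \emph{strongly} so if $0\in\mathrm{int}\,F_N(W)$ for every neighborhood $W$ of $0$. Both properties pass from $N$ to $N+1$, because $F_{N+1}(0,u)=F_N(u)$. We call $\Sigma$ \emph{(strongly) locally controllable} if it has the corresponding property for some $N$.

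Let $A=\partial_xf(0,0)$ and $B=\partial_uf(0,0)$, and denote
\[
L=\mathrm{span}\{B,AB,\dots,A^{n-1}B\},\qquad \ell=\dim L,\qquad k=n-\ell .
\]
The number $k$ is the \emph{corank}. The space $L$ and its annihilator $L^\perp$ are invariant under $A$ and $A^{-1}$.

Put $X^+_u=(df_u)^{-1}\partial_uf_u$ and $(\Ad\,Y)(x)=df_0(x)^{-1}Y(f_0(x))$. Along the zero control, the first and second variation vector fields of \cite{BJ} are
\[
Y^i=\Ad^{i-1}X^+_0,\qquad
Z^{ii}=\Ad^{i-1}\,\partial_uX^+_u|_{u=0},\qquad
Z^{ij}=Z^{ji}=\tfrac12[Y^i,Y^j]\quad(i<j).
\]
In particular $Y^i(0)=A^{-i}B$. For finitely supported sequences $a=(a_i)_{i\ge1}$ and $b=(b_i)_{i\ge 1}$ let
\[
H(a,b)=\sum_{i,j}a_ib_jZ^{ij}(0),\qquad K=\Big\{a:\sum_ia_iY^i(0)=0\Big\},
\]
and let $K_N$ consist of the elements of $K$ supported in $\{1,\dots,N\}$.

\begin{prop}[{\cite[Theorems 3, 5 and Lemmata 7--9]{BJ}}]\label{p-BJ}
Let $N>\ell$. Then $dF_N(0)$ has image $L$ and kernel $K_N$, and $d^2F_N(0)=A^NH$ on $K_N$. Moreover:

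(a) if $\lambda H|_{K_N}$ has negative index at least $k$ for every nonzero $\lambda\in L^\perp$, then $\Sigma$ is strongly $N$-step locally controllable;

(b) if $\lambda H|_{K_N}$ is positive definite for some $\lambda\in L^\perp$, then it is not.
\end{prop}

Suppose that $k=1$. Choose linear coordinates $x=(\xi,\eta)$ with $L=\{\eta=0\}$. For $N>\ell$ the equation $\xi\circ F_N=0$ defines near $0$ a submanifold with tangent space $K_N$. Let $h_N$ be the restriction of $\eta\circ F_N$ to this submanifold. The \emph{order} of $\Sigma$ is the minimum, over $N$, of the vanishing order of $h_N$ at $0$. It is at least two, and by Proposition~\ref{p-BJ} it equals two exactly when $\eta H|_K\ne0$.

\begin{lemma}\label{l-sign}
If $k=1$ and $N>\ell$, then $\Sigma$ is strongly $N$-step locally controllable if and only if $h_N$ takes both signs in every neighborhood of $0$.
\end{lemma}

{\bf Proof.} Necessity is clear. In suitable local coordinates $(\xi,v)$ on the control space we have $F_N=(\xi,\eta(\xi,v))$ with $\eta(0,v)=h_N(v)$. If $v_1,v_2$ are small and $h_N(v_1)<0<h_N(v_2)$, then $\eta(\xi,v_1)<-\epsilon$ and $\eta(\xi,v_2)>\epsilon$ for some $\epsilon>0$ and all small $\xi$. The intermediate value theorem completes the proof. \qed

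\section{Local controllability and its decidability}\label{s-results}

Let $S$ be the right shift of sequences. Let $\chi=(\chi_1,\dots,\chi_{\ell+1},0,\dots)$ be the unique element of $K_{\ell+1}$ with $\chi_{\ell+1}=1$, and put $q_j=H(\chi,S^j\chi)$. A covector $\lambda\in L^\perp$ will be called an \emph{obstruction} if $\lambda A=\mu\lambda$ for some $\mu>0$ and the trigonometric polynomial
\[
p_\lambda(\theta)=\lambda q_0+2\sum_{j=1}^{\ell}\mu^{j/2}\,\lambda q_j\cos j\theta
\]
is nonnegative and not identically zero.

\begin{thm}\label{t-low}
Assume (A1), (A2) and one of the following conditions:

(a) $\lambda H|_K\ne0$ for every nonzero $\lambda\in L^\perp$;

(b) $\Sigma$ has corank one and order at most three.

\noindent
Then $\Sigma$ is strongly locally controllable if and only if it has no obstruction. If the 2-jet of $f$ at the origin is rational, this criterion can be checked by an algorithm.
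\end{thm}

The proof shows that, under (a), one of the two tests in Proposition~\ref{p-BJ} always applies for large $N$. In this sense the conditions of \cite{BJ} are complete at order two.

We now pass to higher orders. To a form $P$ of even degree $D\ge2$ in $\ell+1$ variables, $\ell\ge1$, we associate the system on $\R^{\ell+1}$
\[
\Sigma_P:\quad f_u(\xi_1,\dots,\xi_\ell,\eta)=\big(\xi_2,\dots,\xi_\ell,\ \xi_1+u,\ \eta+P(\xi_1,\dots,\xi_\ell,\xi_1+u)\big).
\]
Each $f_u$ is a polynomial automorphism, and the corank is one. For a finitely supported real sequence $w=(w_t)_{t\in\Z}$ put
\[
J_P(w)=\sum_{t\in\Z}P(w_t,w_{t+1},\dots,w_{t+\ell}).
\]
We call $P$ \emph{good} if $J_P$ takes both signs, and \emph{bad} if $J_P(w)>0$ for all $w\neq0$.

\begin{lemma}\label{l-J}
If $P$ is good, then $\Sigma_P$ is strongly locally controllable. If $J_P\ge0$ or $J_P\le0$, then $\Sigma_P$ is not locally controllable. If $P$ is good or bad, the order of $\Sigma_P$ is $D$.
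\end{lemma}

{\bf Proof.} Put $w_t=\xi_\ell(t)$ for $1\le t\le N$, and $w_t=0$ otherwise. The relations $u_t=w_t-w_{t-\ell}$ are an invertible linear change of variables. The equality $\xi(N)=0$ means that $w$ is supported in $\{1,\dots,N-\ell\}$, and then $\eta(N)=J_P(w)$. So $h_N$ is the restriction of $J_P$ to such sequences. Since $J_P$ is homogeneous and shift invariant, the first and last claims follow, the first by Lemma~\ref{l-sign}. If $\pm J_P\ge0$, no point $(0,\eta)$ with $\pm\eta<0$ is reachable. \qed

\medskip
The next two theorems are our main results.

\begin{thm}\label{t-four}
There is a computable sequence of rational quartic forms $P_1,P_2,\dots$ in $9114$ variables, each good or bad, such that the set $\{i:P_i\text{ is good}\}$ is undecidable. Hence local controllability and strong local controllability are undecidable for invertible quartic systems on $\R^{9114}$ with scalar control, corank one and order four.
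\end{thm}

\begin{thm}\label{t-three}
For some fixed even $D$ there is such a sequence of forms of degree $D$ in three variables. Hence both properties are undecidable for invertible polynomial systems on $\R^3$ with scalar control, corank one, and degree and order equal to $D$.
\end{thm}

We have not tried to minimize $9114$ or $D$. The order four is optimal, by Theorem~\ref{t-low}. The dimension three is optimal among the systems $\Sigma_P$, as we show in Section~\ref{s-example}.

\begin{cor}\label{c-main}
The following statements hold for each of the two sequences.

(a) No computable function of $P_i$ bounds the least number of steps in which $\Sigma_{P_i}$ is locally controllable, for good $P_i$.

(b) Every recursively enumerable set of indices of bad forms omits infinitely many such indices. Thus no effectively generated list of checkable necessary conditions for local controllability detects all bad $P_i$.
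\end{cor}

{\bf Proof.} By \cite{Tarski} one can decide whether $J_P$ takes both signs on sequences of a given length. A bound as in (a) would therefore decide goodness. The good indices are recursively enumerable for the same reason, so the bad ones are not. This gives (b). \qed

\begin{remark}
Adding to $f$ terms of order greater than $D$ changes $h_N$ only by terms of order greater than $D$. For good or bad $P$ this does not affect strong local controllability. So in Theorem~\ref{t-four} the 4-jet determines the answer, but the answer cannot be computed from it.
\end{remark}

\begin{remark}
Scalar control is essential in Theorem~\ref{t-low}. Introduce a second control $u'$ in $\Sigma_{P_i}$ by adding $(u')^2$ to the last component. The order drops to two, and the system is still locally controllable exactly when $P_i$ is good.
\end{remark}

\section{Example}\label{s-example}

We examine the systems $\Sigma_P$ in dimensions two and three.

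\medskip\noindent
{\bf Case I.} Let $\ell=1$ and $P(a,b)=a^2+b^2-2\gamma ab$, with $\gamma\ge0$. For $N\ge2$ the least eigenvalue of $J_P$ on sequences of length $N-1$ is $2-2\gamma\cos(\pi/N)$. Thus $\Sigma_P$ is $N$-step locally controllable exactly when $\gamma\cos(\pi/N)>1$. For $\lambda=\eta$ the polynomial $p_\lambda$ is a positive multiple of $1-\gamma\cos\theta$, and it is an obstruction for $\gamma\le1$. The number of steps needed is unbounded as $\gamma\downarrow1$, but it is computable.

\medskip\noindent
{\bf Case II.} Let $\ell=1$ and let $P$ have any even degree $D$. Then $J_P\ge0$ if and only if there is $c\in\R$ such that
\begin{equation}\label{eq-storage}
P(a,b)\ge c\,(b^D-a^D)\qquad\text{for all }a,b\in\R .
\end{equation}
Sufficiency follows by telescoping. For necessity we use the classical storage function \cite{Willems}. Let $V(b)$ be the infimum of $\sum_{0\le t<T}P(w_t,w_{t+1})$ over all finite sequences with $w_0=0$ and $w_T=b$. Then $-P(b,0)\le V(b)\le P(0,b)$, so $V(b)=cb^D$ by homogeneity. The inequality $V(b)\le V(a)+P(a,b)$ is \eqref{eq-storage}. For rational $P$, condition \eqref{eq-storage} can be decided for $P$ and for $-P$, and by Lemma~\ref{l-J} this decides local controllability.

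\medskip\noindent
{\bf Case III.} Let $\ell=2$. Sample, with period one, the continuous-time system
\[
\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot\eta=G(x_1,x_2,u),
\]
where $G$ is a form of degree $D$. Substitute $x_1=(a+b)/2$, $x_2=b-a$, $u=a-2b+c$. One step sends $(a,b)$ to $(b,c)$ and adds $P=\int_0^1e^{s\mathcal D}G\,ds$ to $\eta$, where $\mathcal D=x_2\partial_{x_1}+u\partial_{x_2}$. As $\mathcal D$ is nilpotent on forms of degree $D$, the map $G\mapsto P$ is invertible over the rationals. So every $\Sigma_P$ on $\R^3$ is a sampled system, up to linear coordinates and linear feedback.

\medskip\noindent
{\bf Conclusions.} (a) Local controllability of the planar systems $\Sigma_P$ with rational $P$ is decidable in every even degree. (b) Theorem~\ref{t-three} holds also for sampled systems of the form in Case III.

\section{Proof for orders two and three}\label{s-low}

The argument is the usual frequency domain analysis of a Toeplitz form, combined with the Perron--Frobenius argument for cones.

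\begin{lemma}\label{l-toeplitz}
(a) $H(Sa,Sb)=A^{-1}H(a,b)$.

(b) If $a,b\in K$ and the support of $a$ precedes that of $b$, then $H(a,b)=0$.

(c) Let $\lambda A=\mu\lambda$ with $\mu>0$. Then $\lambda H|_K\ge0$ if and only if $p_\lambda\ge0$, and $\lambda H|_K=0$ if and only if $p_\lambda=0$. If $p_\lambda\ge0$ and $p_\lambda\neq0$, then $\lambda H|_K$ is positive definite.
\end{lemma}

{\bf Proof of Lemma \ref{l-toeplitz}.} Part (a) follows from $Z^{i+1,j+1}=\Ad\,Z^{ij}$. In (b) we have $H(a,b)=\frac12[\sum a_iY^i,\sum b_jY^j](0)$, and both vector fields vanish at $0$.

The vectors $S^j\chi$, $0\le j<N-\ell$, are independent and $\dim K_N=N-\ell$, so they form a basis of $K_N$. By (b), $q_j=0$ for $j>\ell$. For $a=\sum_j\mu^{j/2}w_jS^j\chi$, part (a) then gives
\[
\lambda H(a,a)=\frac1{2\pi}\int_0^{2\pi}p_\lambda(\theta)\Big|\sum_jw_je^{\mathrm{i}j\theta}\Big|^2d\theta .
\]
Since $p_\lambda$ is even, nonnegativity of this integral for real $w$ implies the same for complex $w$. Testing on Fej\'er kernels then gives $p_\lambda\ge0$. The remaining claims follow from the formula and from replacing $\lambda$ by $-\lambda$. \qed

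\medskip
{\bf Proof of Theorem \ref{t-low}.} An obstruction excludes strong local controllability, by Lemma~\ref{l-toeplitz}(c) and Proposition~\ref{p-BJ}(b). Suppose that there is no obstruction. If $k=0$, some $F_N$ is a submersion at $0$ and we are done. Let $k\ge1$.

Assume (a). The closed convex cone $\mathcal C=\{\lambda\in L^\perp:\lambda H|_K\ge0\}$ contains no line. By Lemma~\ref{l-toeplitz}(a) it is invariant under $\lambda\mapsto\lambda A^{-1}$. If $\mathcal C\ne\{0\}$, Brouwer's theorem on a compact base of $\mathcal C$ gives an eigenvector in $\mathcal C$ with positive eigenvalue. By Lemma~\ref{l-toeplitz}(c) this is an obstruction. Hence $\mathcal C=\{0\}$.

By compactness of the unit sphere of $L^\perp$, there is $N_0>\ell$ such that $\lambda H$ takes a negative value on $K_{N_0}$ for every nonzero $\lambda\in L^\perp$. Given such $\lambda$, choose $a^j\in K_{N_0}$ with $\lambda A^{-jN_0}H(a^j,a^j)<0$ for $j=0,\dots,k-1$. By Lemma~\ref{l-toeplitz}(a) and (b), the vectors $S^{jN_0}a^j\in K_{kN_0}$ are negative and mutually orthogonal for $\lambda H$. So Proposition~\ref{p-BJ}(a) applies with $N=kN_0$.

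Assume (b). If the order is two, then (a) holds. If it is three, the leading term of some $h_N$ is a nonzero cubic form, and Lemma~\ref{l-sign} applies.

Finally, $A$, $L$ and $q_0,\dots,q_\ell$ are computed from the 2-jet of $f$. The existence of an obstruction is a first order statement about the real numbers $\sqrt\mu$, $\cos\theta$ and the components of $\lambda$. It is therefore decidable \cite{Tarski}. \qed

\section{Proof for order four}\label{s-four}

In both constructions, a sequence which follows a computation exactly costs nothing, and it earns a negative term if the computation succeeds. The difficulty is that an arbitrary real sequence may make small errors. The first lemma shows that, with a strong discount, errors cost more than they can earn.

For $M\ge1$ and a finitely supported sequence $e$ put $\|e\|=(\sum_tM^{-Dt}|e_t|^D)^{1/D}$.

\begin{lemma}\label{l-discount}
(a) Let $P^\circ$ be a form of degree $D$ and let $P(w_0,\dots,w_\ell)=P^\circ(w_0,Mw_1,\dots,M^\ell w_\ell)$. Then, with $v_t=M^tw_t$,
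\[
J_P(w)=\sum_tM^{-Dt}P^\circ(v_t,\dots,v_{t+\ell}).
\]

(b) Let $e,\rho$ be nonnegative finitely supported sequences with $e_{t+T}\le C(e_t+\rho_t)$ for all $t$, where $T\ge1$. If $M\ge2C$, then $\|e\|\le\|\rho\|$.
\end{lemma}

\begin{lemma}\label{l-pcp}
Let $z_0=(1,0,0,0)$ and $z_*=(1,0,0,1)$. Given fifteen nonsingular integer $4\times4$ matrices $A_1,\dots,A_{15}$, each with first row $(1,0,0,0)$, it is undecidable whether some product of them maps $z_0$ to $z_*$.
\end{lemma}

{\bf Proof of Lemma \ref{l-discount}.} Part (a) follows from homogeneity. In (b) the triangle inequality gives $M^T\|e\|\le C(\|e\|+\|\rho\|)$, and $M^T\ge2C$. \qed

\medskip
{\bf Proof of Lemma \ref{l-pcp}.} Given seven pairs $(U_i,V_i)$ of words over $\{1,2\}$, it is undecidable whether $U_{i_1}\cdots U_{i_s}=V_{i_1}\cdots V_{i_s}$ for some nonempty sequence of indices \cite{MS}. Following Paterson \cite{Paterson}, we read a word $U$ as a number $[U]$ in base $3$. Consider the fifteen affine maps which send $(X,Y,Z)\in\Z^3$ to
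\[
\big(3^{|U_i|}X+[U_i],\ 3^{|V_i|}Y+[V_i],\ 3Z+\delta\big),\quad 1\le i\le 7,\ \ \delta\in\{0,1\},
\]
and to $(X-1,Y-1,3Z-2)$. Once $Z$ leaves $\{0,1\}$ it never returns. So a path from $Z=0$ to $Z=1$ uses some maps with $\delta=0$, then one map with $\delta=1$, and then only the last map. Hence $(0,0,1)$ is reachable from $(0,0,0)$ exactly when the correspondence problem is solvable. Now write the maps as matrices acting on $(1,X,Y,Z)$. \qed

\medskip
{\bf Proof of Theorem \ref{t-four}.} Given matrices as in Lemma~\ref{l-pcp}, we construct a quartic form $P$ which is good if $z_*$ is reachable from $z_0$ and bad otherwise. Put $A_{16}=I$.

\medskip
\emph{Step 1: blocks.} A \emph{block} is a tuple $x=(x^0,\dots,x^{16})$ of vectors in $\R^4$. Its $68$ scalar coordinates, taken in this order, are called \emph{tracks}. For a block $x$ and the first vector $x^0_+$ of another block, let $\Pi$ be the sum of squares of the quadratic forms
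\begin{align}
&x^\sigma_i\big(x^\sigma_j-(A_\sigma x^0)_j\big), && 1\le\sigma\le16,\ \ i\ne j,\label{q1}\\
&x^\sigma_ix^\tau_j, && 1\le\sigma<\tau\le15,\ \ \text{all }i,j,\label{q2}\\
&x^0_{+,i}\Big(x^0_{+,j}-\sum_{\sigma=1}^{15}x^\sigma_j\Big), && i\ne j.\label{q3}
\end{align}
For $z\in\R^4$ put
\[
r(z)=z_2^2+z_3^2+(z_4-z_1)^2-\tfrac12z_1^2,\qquad R(z)=r(z)\sum_{i<j}z_i^2z_j^2 .
\]
Every monomial in \eqref{q1}--\eqref{q3} and in $R(x^{16})$ involves at least two different tracks. Note that $R(z_*)=-\frac12$.

The sets $\{r\le0\}$ and $\{r\ge|z|^2/18\}$ are closed cones which meet only at $0$. So there is a fixed positive integer $C_0$ such that
\begin{equation}\label{eq-R}
R(z)\ge-C_0\,\mathrm{dist}\big(z,\{r\ge|z|^2/18\}\big)^4\qquad\text{for all }z .
\end{equation}

\emph{Step 2: a scalar sequence.} Let $T=67^2+67+1=4557$. By Singer's theorem \cite{Singer}, there are integers $0\le a_1<\dots<a_{68}<T$ whose differences $a_i-a_j$, $i\ne j$, are pairwise distinct modulo $T$. From a scalar sequence $v$ we read, at \emph{every} time $t$, the block
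\[
x(t)=(v_{t+a_1},\dots,v_{t+a_{68}}).
\]
Let $\Pi_t$ be the value of $\Pi$ at $x=x(t)$ and $x^0_+=x^0(t+T)$.

One more term is needed for strict positivity. Consider the formal relations
\begin{equation}\label{eq-back}
x^0_i=\sum_{\sigma=1}^{16}(A_\sigma^{-1}x^\sigma)_i,\qquad\quad x^\sigma_i=x^0_{+,i}\quad(1\le\sigma\le15).
\end{equation}
Each expresses an entry of $v$ on one track through later entries on other tracks, at offsets $d$ with $0<d<T$. Write every right-hand side in terms of these offsets from a common position $t$, and add all of them. The result is a linear form $\sum_{0<d<T}c_dv_{t+d}$. Put
\[
\Lambda_t=v_t\Big(v_t-\sum_{0<d<T}c_dv_{t+d}\Big).
\]
With $\ell=2T-1$, define a quartic form in $2T=9114$ variables by
\[
P^\circ(v_t,\dots,v_{t+\ell})=81C_0\,\Pi_t+R(x^{16}(t))+\tfrac18\Lambda_t^2 .
\]
Compute an integer $C\ge32$ which bounds the operator norms of all $A_\sigma$. Put $M=2C$ and define $P$ as in Lemma~\ref{l-discount}(a).

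\medskip
\emph{Step 3: if $z_*$ is reachable, then $P$ is good.} If $v_0=1$ is the only nonzero entry, then $J_P=\frac18>0$.

Let $s_0=z_0$, $s_j=A_{\sigma_j}s_{j-1}$ and $s_h=z_*$. For $0\le j<h$, let the block $x(jT)$ have $x^0=s_j$ and $x^{\sigma_{j+1}}=s_{j+1}$. Let $x(hT)$ have $x^0=x^{16}=z_*$. All other entries of $v$ are zero.

At times divisible by $T$ all the forms \eqref{q1}--\eqref{q3} vanish. For $t=-T$ this uses the fact that $z_0$ has only one nonzero coordinate. At any time $t$, suppose that two different tracks $i,j$ carry nonzero entries, each in $x(t)$ or $x(t+T)$. Then $t+a_i\equiv a_{i'}$ and $t+a_j\equiv a_{j'}$ modulo $T$, for some $i',j'$. The difference property gives $i'=i$, so $T$ divides $t$. Consequently $\Pi_t=0$ for all $t$, and $R(x^{16}(t))=0$ except at $t=hT$, where it equals $-\frac12$.

Suppose that $v_t\ne0$, with $t\equiv a_i$. An offset taken from the relation \eqref{eq-back} of a track $j\ne i$ is congruent to $a_{j'}-a_j$ for some $j'\neq j$. It is therefore not congruent to any $a_{i'}-a_i$, and it reads a zero entry. So only the relation of track $i$ contributes to $\Lambda_t$, and that relation holds for our sequence. The only exceptions are the two nonzero entries of $x^{16}(hT)$, which have no relation. They occur at times $t\ge hT$ and give $\Lambda_t=1$. Therefore
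\[
J_P\le M^{-4hT}\big(-\tfrac12+\tfrac28\big)<0 .
\]

\emph{Step 4: if $z_*$ is not reachable, then $P$ is bad.} Let $\Gamma\subset\R^4$ be the union of the hyperplane $\{z_1=0\}$ and of the lines spanned by the points reachable from $z_0$, including $z_0$. It contains the coordinate axes and is invariant under all $A_\sigma$. Put $E(z)=\mathrm{dist}(z,\Gamma)$.

A reachable point $z$ is integral, has $z_1=1$, and satisfies $\Delta:=|z-z_*|\ge1$. Thus $r(z)\ge\Delta^2/2$ and $|z|\le3\Delta$. On the hyperplane, $r(z)=|z|^2$. So $\Gamma\subset\{r\ge|z|^2/18\}$, and \eqref{eq-R} gives $R\ge-C_0E^4$.

We claim that, for $y,z\in\R^4$ and $\rho\ge0$,
\begin{equation}\label{eq-copy}
|z_i(z_j-y_j)|\le\rho^2\ \text{ for all }i\ne j\quad\Longrightarrow\quad E(z)\le E(y)+2\rho .
\end{equation}
If at most one coordinate of $z$ exceeds $\rho$ in absolute value, then $z$ is within $2\rho$ of an axis. Otherwise, for each $j$ there is $i\ne j$ with $|z_i|>\rho$, and so $|z-y|\le2\rho$. This proves the claim.

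Let $v$ be any finitely supported sequence, and put $\rho_t=\Pi_t^{1/4}$ and $e_t=E(x^0(t))$. At time $t$, each of the forms \eqref{q1}--\eqref{q3} is at most $\rho_t^2$ in absolute value. By \eqref{q1} and \eqref{eq-copy},
\[
E(x^\sigma(t))\le Ce_t+2\rho_t\quad(1\le\sigma\le15),\qquad E(x^{16}(t))\le e_t+2\rho_t .
\]
By \eqref{q2}, all but at most one of $x^1(t),\dots,x^{15}(t)$ have norm at most $2\rho_t$. Their sum is thus within $Ce_t+30\rho_t$ of $\Gamma$. Now \eqref{q3} and \eqref{eq-copy} give
\[
e_{t+T}\le Ce_t+32\rho_t\le C(e_t+\rho_t).
\]
Lemma~\ref{l-discount}(b) yields $\|e\|\le\|\rho\|$, hence $\|E(x^{16})\|\le3\|\rho\|$. It follows that
\[
J_P\ \ge\ 81C_0\|\rho\|^4-C_0(3\|\rho\|)^4+\tfrac18\sum_tM^{-4t}\Lambda_t^2\ =\ \tfrac18\sum_tM^{-4t}\Lambda_t^2 .
\]
If $v\neq0$ and $v_t$ is its last nonzero entry, then $\Lambda_t=v_t^2>0$. So $P$ is bad. Lemmata~\ref{l-pcp} and~\ref{l-J} complete the proof. \qed

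\section{Proof for dimension three}\label{s-three}

Now the only available memory is the ratio $v_t/v_{t+1}$, and it has to hold a whole computation. We store counters as exponents of primes, as in \cite{Minsky}. Since no branching is available, the tests are carried out by integer-valued polynomials.

Fix a counter machine whose halting on a given input is undecidable \cite{Minsky}. We may assume that every instruction changes the control state. Represent each control state by an extra counter, equal to $1$ for the current state and to $0$ otherwise. We obtain $r\ge2$ counters and finitely many \emph{instructions}, each of which applies to every counter one of the operations
\[
\mathrm{id},\qquad \mathrm{inc},\qquad \mathrm{dec}\ \ (\text{blocked at }0),\qquad \mathrm{test}\ \ (\text{blocked except at }0).
\]
Add a \emph{final} instruction, which decrements the counter of the halting state. The machine halts exactly when some unblocked sequence of instructions ends with the final one.

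Fix distinct odd primes $p_1,\dots,p_r$ and let $m=p_1\cdots p_r$. Fix integers $\varepsilon_j$ with $\varepsilon_j\equiv1\pmod{p_j^2}$ and $\varepsilon_j\equiv0\pmod{p_i^2}$ for $i\ne j$. For $z\in\Z$ the number $y_j=1-\varepsilon_jz$ is nonzero; let $\nu_j(z)$ be the exponent of $p_j$ in it. Call $z$ \emph{live} if all $\nu_j(z)\ge1$, that is, if $z\equiv1\pmod m$. A live integer \emph{encodes} the counter values $\nu_j(z)-1$.

\begin{lemma}\label{l-instr}
For every instruction $I$ there is a polynomial $\psi_I$ with rational coefficients which maps $\Z$ to the positive integers and has the following property. The number $\psi_I(z)$ is live if and only if $z$ is live and $I$ is not blocked at the configuration encoded by $z$. In that case $\psi_I(z)$ encodes the resulting configuration.
\end{lemma}

Given an input, compute by the Chinese remainder theorem a positive integer $z_0$ encoding the initial configuration. Let $\Psi$ consist of the constant polynomial $z_0$, the polynomials $\psi_I$ for nonfinal $I$, and
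\[
\psi_*=-1-m(\psi_{\mathrm{final}}-1)^2 .
\]
No member of $\Psi$ vanishes at an integer. Put
\[
G(z,z')=(z-z'-m^3)^2+4m^3(z+1),\qquad \omega_\pm(s)=-1-m(s\pm m)^2 .
\]
Then $G(z,z')>0$ for $z>-1$, and
\begin{equation}\label{eq-factor}
G(-1-ms^2,z')=(z'-\omega_+(s))(z'-\omega_-(s)).
\end{equation}
A \emph{transition} is a pair $z\to z'$ of real numbers such that $G(z,z')=0$ or $z'=\psi(z)$ for some $\psi\in\Psi$. Let $\Gamma$ be the set of numbers reachable from $0$ by transitions, including $0$.

\begin{lemma}\label{l-reach}
We have $\Gamma\subset\Z$, and the negative elements of $\Gamma$ have the form $-1-ms^2$ with $s\in\Z$. Every transition from $\Gamma$ ends at a nonzero number. The machine halts if and only if $-1\in\Gamma$.
\end{lemma}

Let $d\ge1$ bound the degrees of the members of $\Psi$; it does not depend on the input. Introduce the forms
\begin{align*}
g_\psi(a,b,c)&=b^{d+1}-c\,b^d\psi(a/b),\qquad \psi\in\Psi,\\
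g_G(a,b,c)&=(ac-b^2-m^3bc)^2+4m^3bc^2(a+b),
\end{align*}
and let $\Pi$ be the product of their squares. Its degree $D_0$ is fixed. For $bc\ne0$ we have $g_G=b^2c^2G(a/b,b/c)$, so $\Pi$ vanishes exactly when $a/b\to b/c$ is a transition. Moreover,
\begin{equation}\label{eq-ends}
\Pi(0,0,c)=\Pi(a,0,0)=0,\qquad \Pi(a,b,0)=b^{D_0}.
\end{equation}
Put
\[
E(a,b)=\inf_{\gamma\in\Gamma}|a-\gamma b| .
\]

\begin{lemma}\label{l-error}
There is an integer $C\ge2$, independent of the input, such that if $-1\notin\Gamma$, then for all real $a,b,c$
\[
E(b,c)\le C\Big(E(a,b)+\min\big\{|b|,\ \Pi(a,b,c)^{1/D_0}\big\}\Big).
\]
\end{lemma}

{\bf Proof of Lemma \ref{l-instr}.} For a prime $p$ define
\begin{gather*}
\varphi_{\mathrm{id}}(y)=y,\qquad \varphi_{\mathrm{inc}}(y)=py+y^3,\qquad
\varphi_{\mathrm{dec}}(y)=y+\frac{y(1-y^{p-1})^2}{p},\\
\varphi_{\mathrm{test}}(y)=y+\big(1-\varphi_{\mathrm{dec}}(y)^{p-1}\big)^2 .
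\end{gather*}
By Fermat's little theorem these polynomials are integer-valued. If $\nu$ is the exponent of $p$ in an integer $y\ne0$, the same theorem gives the following exponents of $p$ in $\varphi(y)$:
\[
\begin{array}{c|cccc}
 & \mathrm{id}&\mathrm{inc}&\mathrm{dec}&\mathrm{test}\\ \hline
\nu=0&0&0&0&0\\
\nu=1&1&2&0&1\\
\nu\ge2&\nu&\nu+1&\nu-1&0
\end{array}
\]
So the operation is performed on the counter value $\nu-1$. A blocked operation produces the exponent $0$, and this exponent persists.

Let $\varphi_j$ be the polynomial, for $p=p_j$, of the operation which $I$ applies to the $j$-th counter. With $y_j=1-\varepsilon_jz$, put
\[
\tilde\psi=z-\sum_j\varepsilon_j\big(\varphi_j(y_j)-y_j\big)\prod_{i\ne j}y_i,\qquad
\psi_I=\tilde\psi+(1+\tilde\psi^2)\prod_j(p_jy_j)^2 .
\]
On the integers, $\psi_I\ge\tilde\psi+1+\tilde\psi^2\ge1$. Fix $z\in\Z$ and an index $j$. The terms of the sum with index other than $j$ are divisible by $p_j^2y_j$, and so is $\psi_I-\tilde\psi$. The number $\kappa_j=\varepsilon_j^2\prod_{i\ne j}y_i$ is congruent to $1$ modulo $p_j^2$. Hence
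\[
1-\varepsilon_j\psi_I(z)\equiv y_j+\kappa_j\big(\varphi_j(y_j)-y_j\big)\equiv\kappa_j\varphi_j(y_j)\pmod{p_j^2y_j}.
\]
The exponent of $p_j$ in $\varphi_j(y_j)$ is at most $\nu_j(z)+1$. It therefore equals $\nu_j(\psi_I(z))$, and the table gives the result. \qed

\medskip
{\bf Proof of Lemma \ref{l-reach}.} The first two statements follow by induction from \eqref{eq-factor} and the definition of $\Psi$. Neither $0$ nor $-1-ms^2$ is live, since the primes are odd. By Lemma~\ref{l-instr}, the live elements of $\Gamma$ therefore encode reachable configurations, and every configuration reachable by nonfinal instructions is so encoded.

It follows that $\psi_*$ produces from $\Gamma$ a number $-1-ms^2$ with $m\mid s$ exactly when the machine halts. The only other transitions to negative numbers are those with $G=0$. They start at negative numbers and replace $s$ by $s\pm m$. Thus $s=0$ can be reached exactly when the machine halts. \qed

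\medskip
{\bf Proof of Lemma \ref{l-error}.} Let $\psi\in\Psi\cup\{\omega_+,\omega_-\}$. The ratios $\psi^{(j)}/\psi$ are bounded on $\Z$. By Taylor's formula there is $C_1\ge1$ such that
\[
|\psi(a)/\psi(\gamma)-1|\le C_1|a-\gamma|\qquad\text{for }\gamma\in\Z,\ |a-\gamma|\le1 .
\]
The only polynomial which depends on the input is constant, so $C_1$ does not depend on the input. With $\tau=\psi(a)/\psi(\gamma)$ we have $\tau(1-c\psi(\gamma))=(\tau-1)+(1-c\psi(a))$. Therefore, for $\gamma\in\Z$ and $\delta\le1/(2C_1)$,
\begin{equation}\label{eq-round}
|a-\gamma|\le\delta,\ \ |1-c\psi(a)|\le\rho\quad\Longrightarrow\quad|1-c\psi(\gamma)|\le2(C_1\delta+\rho).
\end{equation}

Since $0\in\Gamma$, we always have $E(b,c)\le|b|$. So we may assume $b\ne0$ and, by homogeneity, $b=1$. Put $\delta=E(a,1)$ and $\rho=\Pi(a,1,c)^{1/D_0}$. If $\delta\geq 1/(2C_1)$ or $\rho\ge1$, the assertion holds with $C=2C_1$. Assume the contrary and choose $\gamma\in\Gamma$ with $|a-\gamma|=\delta$. One of the forms $g$ which make up $\Pi$ satisfies $|g(a,1,c)|\le\rho^{\deg g}$. There are three cases.

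(i) $g=g_\psi$. Then $|1-c\psi(a)|\le\rho$. Since $\psi(\gamma)\in\Gamma$, \eqref{eq-round} gives $E(1,c)\le2(C_1\delta+\rho)$.

(ii) $g=g_G$ and $\gamma<0$. As $-1\notin\Gamma$, we have $\gamma=-1-ms^2$ with an integer $s\ge1$. Then $a=-1-m\tilde s^2$ with $\tilde s>0$, and $|\tilde s-s|=\delta/(m(s+\tilde s))\le\delta$. By \eqref{eq-factor},
\[
g_G(a,1,c)=(1-c\,\omega_+(\tilde s))(1-c\,\omega_-(\tilde s)),
\]
so one of these two factors is at most $\rho$ in absolute value. Since $\omega_\pm(s)\in\Gamma$, \eqref{eq-round} applied to $\tilde s$ and $s$ gives the same bound as in (i).

(iii) $g=g_G$ and $\gamma\ge0$. Then $a\ge-\frac12$, and
\[
\rho^4\ \ge\ g_G(a,1,c)\ \ge\ \big(1-c(a-m^3)\big)^2+c^2 .
\]
Hence $E(1,c)\le|1-c\gamma|\le\rho^2+|c|(m^3+1)\le(m^3+2)\rho$.

So any integer $C\ge\max\{2C_1,m^3+2\}$ works. \qed

\medskip
{\bf Proof of Theorem \ref{t-three}.} Let $D=D_0+2$ and $\mathcal Z=\{(a,b,c):(a+b)^2+c^2\le b^2/4\}$. From the coefficients of $\Pi$ compute an integer $C_2\ge1$ such that $\Pi\le C_2b^{D_0}$ on $\mathcal Z$. Put $\kappa=1/(2^{D+4}C_2)$ and
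\[
P^\circ(a,b,c)=\Pi(a,b,c)\,\big((a+b)^2+c^2-\kappa b^2\big).
\]
Take $M=2C$, with the fixed constant $C$ of Lemma~\ref{l-error}, and define $P$ as in Lemma~\ref{l-discount}(a). This form is computable from the input of the machine.

\emph{Suppose that the machine halts.} By Lemma~\ref{l-reach} there are transitions $0\to\gamma_1\to\dots\to\gamma_h=-1$ with all $\gamma_t\ne0$. Put $v_1=1$ and $v_{t+1}=v_t/\gamma_t$ for $1\le t\le h$, and let the other entries be zero. By \eqref{eq-ends}, $\Pi(v_t,v_{t+1},v_{t+2})=0$ for all $t\ne h$. For $t=h$ the triple is $(-b,b,0)$ with $b\ne0$, and $P^\circ(-b,b,0)=-\kappa b^D$. So $J_P<0$. For a sequence with a single nonzero entry we get $J_P>0$, since $P^\circ(0,1,0)=1-\kappa$. Hence $P$ is good.

\emph{Suppose that the machine does not halt.} Then $\Gamma\subset\Z\setminus\{-1\}$, so on $\mathcal Z$ we have
\[
E(a,b)\ge|b|-|a+b|\ge|b|/2 .
\]
Let $v$ be any finitely supported sequence. For $(a,b,c)=(v_t,v_{t+1},v_{t+2})$ put $e_t=E(a,b)$ and
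\[
\rho_t=0\ \text{ on }\mathcal Z,\qquad\rho_t=\min\{|b|,\Pi^{1/D_0}\}\ \text{ off }\mathcal Z .
\]
Then $e_{t+1}\le C(e_t+\rho_t)$. Off $\mathcal Z$ this is Lemma~\ref{l-error}, and on $\mathcal Z$ it follows from $e_{t+1}\le|b|\le2e_t$. By Lemma~\ref{l-discount}(b), $\|e\|\le\|\rho\|$.

Off $\mathcal Z$ we have $P^\circ\ge\Pi b^2/8\ge\rho_t^D/8$. On $\mathcal Z$ we have $P^\circ\ge-\kappa C_2b^D\ge-e_t^D/16$. Consequently
\[
J_P\ \ge\ \tfrac18\|\rho\|^D-\tfrac1{16}\|e\|^D\ \ge\ \tfrac1{16}\|\rho\|^D .
\]
Let $v\ne0$ and let $b=v_{t+1}$ be its last nonzero entry. If $(v_t,b,0)\in\mathcal Z$, then $e_t>0$, and so $\|\rho\|\ge\|e\|>0$. Otherwise $\rho_t=|b|>0$ by \eqref{eq-ends}. In both cases $J_P>0$, so $P$ is bad.

Thus $P$ is good if the machine halts and bad if it does not. Lemma~\ref{l-J} completes the proof. \qed

\end{document}
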